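# Impure Spanned Patterns and the Order of Consensus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A positive *spanned pattern* is the smallest interval of $\mathbf R^n$ containing some set of positive observations, provided that it covers at most $\theta$ negative observations per positive one. Alexe and Hammer showed that consensus generates all pure spanned patterns ($\theta=0$) in time linear in their number. We determine what becomes of their method when $\theta>0$.

Suppose that some $d$ of the $n$ attributes distinguish the positive observations, where $d$ is fixed. Then a consensus of $2d$ patterns and one observation generates all $\beta$ spanned patterns in time $\beta^{2d}$, up to a polynomial in the input size. The same exponent can be attained in polynomial space. If patterns of threshold $s\theta$ may also be output, the exponent of the output size falls to $\lceil 2d/s\rceil$. Under the Strong Exponential Time Hypothesis, this exponent is the best possible for all fixed rational $\theta>0$ and $1\le s<2d$. In particular, on data without ties the original consensus method remains complete and takes quadratic time, which is optimal under the same hypothesis. Tolerating the threshold $2\theta$ restores linear time on such data.

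## 1 Introduction

The *Logical Analysis of Data* (*LAD*) [6], [4] explains a classification by means of *patterns*: intervals of $\mathbf R^n$ in which one of the two classes predominates. A pattern is *pure* if the other class is absent from it, and *spanned* if it cannot be shrunk without losing an observation. Since data are noisy, purity is commonly replaced by a lower bound, such as 0.8 or 0.9, on the *homogeneity* of the pattern, i.e., on the share of the predominant class.

Alexe and Hammer [2] gave two algorithms for generating spanned patterns. Algorithm *SPAN* repeatedly forms the *consensus* of two known patterns, which is the smallest interval containing both, and retains it if it is a pattern. Algorithm *SPIC* requires one of the two to be a single observation, and so runs in time linear in the output. Patterns are introduced in [2] with a homogeneity threshold, but the proof of completeness concerns pure ones. It uses the fact that every subset of the positive observations of a pattern again spans a pattern, and this fails once impurity is allowed. We therefore ask:

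*How many patterns must be combined at a time in order to reach every impure spanned pattern, and can any other method be faster?*

Closed interval patterns can be enumerated under a frequency constraint [11], and were mined in [7] with an absolute bound on the number of negative observations covered. Both constraints, unlike homogeneity, are monotone under inclusion. Uno [15] enumerated with polynomial delay the vertex sets of a graph whose density exceeds a threshold, using the fact that some vertex can always be removed without lowering the density. Spanned patterns have no such property. We are not aware of an earlier completeness theorem or output-polynomial bound for impure spanned patterns with an unbounded number of attributes.

Our answer involves two quantities. The first is the *width* $k$ of the positive observations, which is at most $2d$ if some $d$ attributes distinguish them. The second is the *slack* $s\ge1$. As in the approximate enumeration of Kobayashi, Kurita and Wasa [12], all the required patterns must be output, and patterns violating the threshold by a factor of at most $s$ may be output as well. We prove that it suffices to combine

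$$r=\lceil k/s\rceil$$

patterns with one observation, so that the running time has degree $r$ in the output size. For $s<k$, combining $r-1$ patterns does not suffice in the worst case. Moreover, under the Strong Exponential Time Hypothesis (SETH), no algorithm of any kind attains degree $r-\varepsilon$.

Capelli and Strozecki [5] separated the degrees of incremental polynomial time, under the Exponential Time Hypothesis, by means of padded satisfiability problems. Mary [13] recently gave a natural problem separating incremental polynomial time from polynomial delay. He showed that under SETH, generating the minimal transversals of hypergraphs with edges of size at most $2t$ requires degree at least $t$, for each $t\ge2$. This is about half the degree of the algorithms discussed there. For spanned patterns our two bounds coincide, every integer degree occurs, and the effect of approximation on the degree is determined exactly.

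Section 2 fixes the terminology. Section 3 shows how an impure pattern splits into smaller ones, and Section 4 derives the generation algorithm. Section 5 reduces the memory to a polynomial in two cases, and Section 6 proves the lower bounds.

## 2 Definitions and Notations

A dataset $\Omega$ consists of disjoint finite sets $\Omega^+,\Omega^-\subset\mathbf R^n$ of positive and negative observations, whose coordinates are the *attributes* $A_1,\dots,A_n$. We put $m=|\Omega|$ and $m^+=|\Omega^+|$. In statements about algorithms all numbers are rational, and $\|\Omega\|$ is the length of the input. By symmetry we treat only positive patterns.

An *interval* is a product of $n$ closed intervals of the line. For $X\subseteq\Omega^+$, let $Span(X)$ be the smallest interval containing $X$, with $Span(\varnothing)=\varnothing$, and let
$$\nu(X)=|Span(X)\cap\Omega^-|.$$
The *closure* of $X$ is $Span(X)\cap\Omega^+$, and $X$ is *closed* if it equals its closure. A *section* of $X$ is its intersection with a half-space $\{x_j<a\}$ or $\{x_j>a\}$. When the attribute is understood we write $X_{<a}$, $X_{\le a}$, $X_{=a}$, and so on. Sections of closed sets are closed.

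Fix $\theta>0$. A set $X$ is *good* if it is closed and $\nu(X)\le\theta|X|$. The empty set and all singletons are good. The spans of the nonempty good sets are the *spanned patterns of threshold* $\theta$, and their family is denoted $\mathcal S(\theta)$. Requiring a share of at least $\lambda$ of positive observations corresponds to $\theta=(1-\lambda)/\lambda$. Expressing homogeneity as a ratio of prevalences, as in [2], only changes the value of $\theta$.

For $s\ge1$, the problem $SPPG(\theta,s)$ is to output, without repetition, a family $C$ with
$$\mathcal S(\theta)\subseteq C\subseteq\mathcal S(s\theta).$$
The case $s=1$ is exact generation. We put $\beta_s=|\mathcal S(s\theta)|$. Polynomial total time, incremental polynomial time and polynomial delay are understood as in [10].

An attribute is *untied* if it takes $m$ different values on $\Omega$, and $\Omega$ is *tie-free* if all its attributes are untied. A *key* is a set of attributes such that no two positive observations agree on all of them.

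The *width* of $\Omega$ is the least $k\ge1$ with the following property: for every $c\in\mathbf R^n$, at most $k$ of the half-spaces $\{x_j<c_j\}$, $\{x_j>c_j\}$ suffice to cover all positive observations but at most one. This is an ordered version of the extended teaching dimension of Hegedüs [8]. A dataset with a key of $d$ attributes has width at most $2d$, since the $2d$ half-spaces belonging to the key miss only the observations which agree with $c$ on the key.

## 3 Splitting of Patterns and Completeness of *SPAN*

A good set may have many closed subsets which are not good. However, it cannot be cut into two sections neither of which is good. This gives the following lemma.

**Lemma 1.** *Let $X$ be a nonempty good set, and fix an attribute. This attribute takes on $X$ a value $c$ such that $X_{>c}$ is good, and $X_{<a}$ is good for every $a\le c$.*

**Proof.** If $X_{\le a}$ is good for every value $a$, let $c$ be the largest value. Otherwise let $c$ be the smallest value for which $X_{\le c}$ is not good. In the latter case the spans of $X_{\le c}$ and $X_{>c}$ are disjoint subsets of $Span(X)$, and so
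$$\nu(X_{>c})\le\nu(X)-\nu(X_{\le c})<\theta|X|-\theta|X_{\le c}|=\theta|X_{>c}|.\tag{1}$$
In both cases, $X_{<a}$ with $a\le c$ is either empty or equal to $X_{\le a'}$ for a value $a'<c$, and is therefore good. ■

**Lemma 2.** *In a dataset of width at most $k$, every nonempty good set $X$ can be written as $Q_1\cup\dots\cup Q_k\cup\{p\}$, where the $Q_i$ are good proper sections of $X$, possibly empty.*

**Proof.** Let $c_j$ be the value given by Lemma 1 for $A_j$. All the sections $X\cap\{x_j<c_j\}$ and $X\cap\{x_j>c_j\}$ are good. They are proper because $c_j$ is attained on $X$. Now apply the definition of width to $(c_1,\dots,c_n)$. ■

Let $C_0$ be the family of one-point patterns $\{p\}$, $p\in\Omega^+$. Algorithm *SPAN* starts with the list $C_0$, and adds the consensus of two listed patterns whenever it is a new member of $\mathcal S(\theta)$.

**Theorem 1.** *If at least one attribute is untied, then SPAN generates all of $\mathcal S(\theta)$.*

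**Proof.** By induction, it suffices to write each good set $X$ with $|X|\ge2$ as a union of two nonempty good proper subsets. Choose $c$ for the untied attribute as in the proof of Lemma 1, and consider $X=X_{<c}\cup X_{\ge c}$. The first part is good.

If $c$ is the largest value, the second part is a singleton, and we are done. Otherwise $X_{\le c}$ is not good. It is then not a singleton, so $X_{<c}\neq\varnothing$. The spans of $X_{\le c}$ and $X_{\ge c}$ meet only where the attribute equals $c$, and no negative observation has this value. Hence (1) holds with $\nu(X_{\ge c})$ on the left, and $X_{\ge c}$ is good. ■

**Example.** Let $\lambda=0.8$, so that $\theta=1/4$, and let the origin of $\mathbf R^2$ be the only negative observation.

- Let $\Omega^+=\{(-2,-1),(-1,-2),(1,2),(2,1)\}$. The dataset is tie-free. The family $\mathcal S(\theta)$ consists of the four points and the squares $[-2,-1]^2$, $[1,2]^2$ and $[-2,2]^2$. *SPAN* obtains the last square from the other two, whereas *SPIC* misses it.
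- Let $\Omega^+=\{(\pm1,0),(0,\pm1)\}$. Now $\mathcal S(\theta)$ consists of the four points and $[-1,1]^2$. Even *SPAN* misses the square.

## 4 $SPIC_r$ – An Input Consensus Algorithm of Order $r$

We extend *SPIC* in two ways. Several patterns may enter a consensus, and the threshold may be relaxed.

**Algorithm $SPIC_r$ with slack $s$**

1. **Initiate** $C:=C_0$.
2. **Repeat** the following **until** $C$ no longer changes. Choose $P_0\in C_0$ and $P_1,\dots,P_r\in C$, not necessarily distinct. If the smallest interval containing $P_0,P_1,\dots,P_r$ belongs to $\mathcal S(s\theta)\setminus C$, add it to $C$.

Each pattern is output when it enters $C$.

**Theorem 2.** *If $\Omega$ has width at most $k$ and $rs\ge k$, then $SPIC_r$ solves $SPPG(\theta,s)$. For every $t\ge1$, it outputs its $(t+1)$-st pattern, or stops, within $O(m^+n(m+r)\,t^r)$ arithmetic operations and comparisons from the start.*

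**Proof.** Clearly $C\subseteq\mathcal S(s\theta)$. For completeness we may assume $r\le k$, since patterns may be repeated and $s\ge1$. We show by induction on $|X|$ that the span of every nonempty good set $X$ enters $C$. This is clear for singletons.

Write $X=Q_1\cup\dots\cup Q_k\cup\{p\}$ as in Lemma 2. Assign each member of $X\setminus\{p\}$ to one of the $Q_i$ containing it. The $r$ sets which receive the most members, say $Q_1,\dots,Q_r$, receive together at least $r(|X|-1)/k$. Hence $Y=Q_1\cup\dots\cup Q_r\cup\{p\}$ satisfies
$$|Y|\ge 1+\frac rk(|X|-1)\ge\frac rk|X|\ge\frac{|X|}{s}.$$
For every $Z$ with $Y\subseteq Z\subseteq X$ we obtain
$$\nu(Z)\le\nu(X)\le\theta|X|\le s\theta|Z|,$$
and therefore $Span(Z)\in\mathcal S(s\theta)$.

By induction, the spans of the nonempty $Q_i$ enter $C$. Replacing each empty $Q_i$ by $\{p\}$, we see that $Span(Y)$ enters $C$. Adjoining the members of $X\setminus Y$ one at a time then produces $Span(X)$.

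To bound the time, process the patterns in order of arrival. When a pattern is processed, examine all the choices in which it is the latest of $P_1,\dots,P_r$. As long as $|C|\le t$, at most $m^+t^r$ choices have been examined. Each takes $O(rn)$ operations to form the interval and $O(mn)$ to count the observations it covers. Looking it up in a balanced search tree takes $O(nm^+)$, because $|C|\le2^{m^+}$. ■

**Example** (*continued*). Suppose that some attribute is untied and $\lambda=0.9$. Then $k\le2$, and $2\theta$ corresponds to homogeneity $9/11$. Thus the original *SPIC*, run at homogeneity $9/11$, finds every spanned pattern of homogeneity at least 0.9. To find exactly these patterns we may use *SPAN*. If each pair is examined once, its time is quadratic in their number.

**Imperfect keys.** Suppose that $d$ attributes divide $\Omega^+$ into classes of at most $\mu$ observations, the members of a class agreeing on these attributes. Lemma 2 then holds with $k=2d$ and with $\{p\}$ replaced by a nonempty subset of one class. If $P_0$ ranges over the spans of such subsets, the proof of Theorem 2 applies whenever $rs\ge2d$, and the time grows by a factor of at most $2^\mu$. Ties of multiplicity $O(\log m)$ therefore do not affect the exponent.

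## 5 Generation in Polynomial Space

Consensus algorithms store their whole output. We show that this can be avoided, with no increase in the exponent, when $s\ge k$, and also for exact generation in the presence of a key. We use reverse search [3]: we define a tree of subsets of $\Omega^+$ in which parents and children can be computed in polynomial time, and traverse it depth first.

**Theorem 3.** *(a) On datasets of width at most $s$, the problem $SPPG(\theta,s)$ can be solved with polynomial delay in polynomial space.*

*(b) For fixed $d$, on datasets with a key of $d$ attributes, $SPPG(\theta,1)$ can be solved in polynomial space by an algorithm which, for every $t\ge 1$, outputs its $(t+1)$-st pattern, or stops, within time $t^{2d}\|\Omega\|^{O(1)}$.*

**Proof of (a).** Call $Q$ a *support* of a closed set $X$ if $Q$ is a good proper section of $X$ and $\nu(X)\le s\theta(|Q|+1)$. Let $\mathcal G$ consist of the empty set and all closed sets which have a support. The nonempty members of $\mathcal G$ span patterns in $\mathcal S(s\theta)$. Every nonempty good set $X$ belongs to $\mathcal G$, since the largest section $Q$ in Lemma 2 satisfies $s(|Q|+1)\ge|X|$. A set has $O(mn)$ sections, so membership in $\mathcal G$ can be tested in polynomial time.

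For a nonempty $X\in\mathcal G$, choose by a fixed rule a support $Q$, and an inclusionwise maximal proper section $X'\supseteq Q$ of $X$. Declare $X'$ the parent of $X$. Either $X'=Q$ is good, or $Q$ is a support of $X'$. In both cases $X'\in\mathcal G$.

Every proper closed subset of $X$ lies in a proper section of $X$, because a point outside an interval is separated from it in some coordinate. Hence $X'$ is a maximal proper closed subset of $X$, and $X$ is the closure of $X'\cup\{p\}$ for any $p\in X\setminus X'$. The children of a node can thus be found among at most $m^+$ candidates. The tree has root $\varnothing$ and depth at most $m^+$. Outputting the span of each nonempty node on its first visit gives polynomial delay. ■

**Proof of (b).** A key can be found by trying all sets of $d$ attributes. Let it be $A_1,\dots,A_d$. A *cell* of $U\subseteq\Omega^+$ is a subset, possibly empty, obtained by imposing lower and upper bounds on these attributes. An ordering of $U$ is *thin* if each of its initial segments is the union of at most $2d$ good cells of $U$ and at most one further observation. Let $\mathcal T$ be the family of sets having a thin ordering.

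We first show that $\mathcal T$ contains all good sets. This is the case $e=d$, $T=X$ of the following claim.

*Let $X$ be good, and let $A_1,\dots,A_e$, where $0\le e\le d$, distinguish the members of $T\subseteq X$. Then $T$ has an ordering whose initial segments all have the form $T\cap(Q_1\cup\dots\cup Q_{2e}\cup E)$, where the $Q_i$ are good cells of $X$, $E\subseteq T$, and $|E|\le1$.*

We use induction on $e$, and for fixed $e$ on $|X|$. The claim is trivial if $e=0$ or $X=\varnothing$. Otherwise, let $c$ be given by Lemma 1 for $X$ and $A_e$.

Begin by listing $T_{>c}$, using the claim for $e$ and the smaller good set $X_{>c}$. The resulting initial segments have the required form, since cells of $X_{>c}$ are cells of $X$ and meet $T$ only within $T_{>c}$.

Next list the sets $T_{=a}$, for the values $a\le c$ of $A_e$ on $X$, in increasing order of $a$. To order $T_{=a}$, use the claim for $e-1$, with the good set $X_{\le a}$ if $a<c$, and with $X$ if $a=c$. In either case, the members of $T\setminus T_{=a}$ lying in this good set have already been listed. The part of $T$ listed before $T_{=a}$ is exactly $T\cap(X_{>c}\cup X_{<a})$. Adding the two good cells $X_{>c}$ and $X_{<a}$ to the $2e-2$ cells supplied by induction proves the claim.

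For a given $U$, there are only $m^{O(d^2)}$ unions of at most $2d$ good cells and at most one member of $U$. A thin ordering is a path from $\varnothing$ to $U$ through these unions, adding one observation at each step. We can therefore test in polynomial time whether $U\in\mathcal T$, and select a thin ordering by a fixed rule.

The parent $U'$ of a nonempty $U\in\mathcal T$ is obtained by deleting the last member of this ordering. A cell of $U$ contained in $U'$ is a cell of $U'$, so $U'\in\mathcal T$. This makes $\mathcal T$ a tree, in which the children of $U'$ are among the sets $U'\cup\{p\}$.

For $\ell=1,\dots,m^+$, traverse this tree to depth $\ell$ and output the spans of the good sets of size $\ell$. A visited set which is not good is the union of at most $2d$ smaller good sets and at most one observation. The nonempty ones among those smaller sets were output in earlier passes. Consequently, while at most $t$ patterns have been output, $O(m^+(t+1)^{2d})$ different nodes have been visited. Each of them costs polynomial time in each of at most $m^+$ passes. ■

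## 6 Optimality of $SPIC_r$

SETH [9] asserts that for every $\eta>0$ there is a $w$ such that satisfiability of formulas with $N$ variables and at most $w$ literals per clause cannot be decided in time $O(2^{(1-\eta)N})$. All algorithms are deterministic.

**Theorem 4.** *Fix an integer $k\ge2$ and rational numbers $\theta>0$ and $1\le s<k$. Let $r=\lceil k/s\rceil$.*

*(a) On some dataset of width at most $k$, algorithm $SPIC_{r-1}$ with slack $s$ misses a member of $\mathcal S(\theta)$.*

*(b) Under SETH, there are no constants $\varepsilon,\gamma>0$ such that $SPPG(\theta,s)$ can be solved on all datasets of width at most $k$ in total time $O(\|\Omega\|^\gamma\beta_s^{\,r-\varepsilon})$.*

*If $k=2d$, both statements hold for datasets with a key of $d$ attributes. If $k=2$, both hold for tie-free datasets.*

We shall place the positive observations on $k$ arms issuing from the origin. Negative observations near the origin ensure that a pattern which meets several arms is either very small or draws substantially on $r$ of them. Each arm carries $N/r$ bits of a truth assignment, encoded so that any $r$ arms determine the whole assignment.

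Dividing an assignment into $r$ parts is a standard device [14], and algebraic codes were used to create gaps under SETH in [1]. The construction below uses a product of two Reed–Solomon codes, and needs no result from these papers.

**Parameters.** Write $\theta=a/b$ with positive integers $a,b$. Since $(r-1)s<k$, we can choose a rational $\xi$ with $(r-1)/k<\xi<1/s$. Choose a positive integer $h$ with $1-(1-\xi)^h>s\xi$. By concavity,
$$1-(1-x)^h>sx\qquad\text{for }0<x\le\xi.\tag{2}$$
Let $g\ge h$ be an integer, to be specified later. Choose $L\ge g$ so large that, with $K=kL$,
$$(r-1)L+kg\le\xi K.\tag{3}$$
Put $W=bK^{h-1}$, so that $aK^h=\theta WK$. Let $q\ge\max(k,L)$ be a power of 2, and identify $1,\dots,\max(k,L)$ with distinct elements of the field $\mathbf F_q$.

The $K$ pairs $(i,j)$ with $1\le i\le k$ and $1\le j\le L$ are called *slots*. Those with first entry $i$ form *arm* $i$. Implied constants below may depend on these parameters and on $w$.

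**Encoding of assignments.** Let $\varphi$ be a formula with $N$ variables and distinct nonempty clauses of at most $w$ literals. After adding a constant number of variables, we divide the variables into $M\ge1$ blocks of size $rg\log_2q$. Thus $q^{gM}=2^{N/r}$.

Identify the assignments of block $\ell$ with the $q^{rg}$ polynomials $f_\ell(x,y)$ over $\mathbf F_q$ having degree less than $r$ in $x$ and less than $g$ in $y$. By interpolation, the values of $f_\ell$ at $g$ slots of an arm determine its values on that arm. Its values at $g$ slots in each of $r$ arms determine $f_\ell$ itself.

A *statement* is an equation $f_\ell(i,j)=z$, where $(i,j)$ is a slot and $z\in\mathbf F_q$. A set of statements is *forbidden* in either of two cases:

- its members concern a single block, and no assignment makes them all true;
- its members concern only the blocks meeting some clause, and no assignment satisfying that clause makes them all true.

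Each block has a constant number of statements. Hence there are $O(N^w)$ forbidden sets, and they can be listed in polynomial time.

**Positive observations.** For each slot $(i,j)$ and each *symbol* $\sigma\in\mathbf F_q^M$ we create $W$ positive observations. They *occupy* this slot and *make* the $M$ statements $f_\ell(i,j)=\sigma_\ell$. Give the positive observations distinct numbers $\iota(p)\in\{1,\dots,m^+\}$. There are three kinds of attributes.

- There are $\lceil k/2\rceil$ *position attributes*. An observation $p$ of arm $i$ has the value $(-1)^i\iota(p)$ in position attribute $\lceil i/2\rceil$, and 0 in the others.
- Each statement has an attribute, equal to 1 on the observations making it and to 0 on the others.
- Each of the $K^h$ ordered $h$-tuples of slots has an attribute, equal to 1 on the observations occupying a slot of the tuple and to 0 on the others.

The position attributes form a key. To see that the width is at most $k$, consider any $c\in\mathbf R^n$. If some position coordinate of $c$ is nonzero, its two half-spaces miss at most one positive observation. If all position coordinates of $c$ vanish, one half-space for each arm covers $\Omega^+$.

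**Negative observations.** For each tuple attribute we create $a$ *tolls*. They have the values $1/(a+1),\dots,a/(a+1)$ in that attribute, and 0 in all others.

Let $D=\lfloor s\theta m^+\rfloor+1$. For every forbidden set $F$ and every pair $p\ne p'$ of positive observations, we create $D$ *penalties*. They are obtained from the points
$$(1-t)p+tp',\qquad t=\frac{e}{2m^+D},\quad e=1,\dots,D,$$
by resetting to $1/2$ the attribute of every statement of $F$ made by neither $p$ nor $p'$.

In a position attribute where $p$ and $p'$ differ, these $D$ points have distinct non-integer values. Tolls vanish in all position attributes. Hence $\Omega^+\cap\Omega^-=\varnothing$.

For a nonempty $X\subseteq\Omega^+$, let $u(X)$ be the number of slots it occupies. We say that $X$ *makes* $F$ if every statement in $F$ is made by some member of $X$. The dataset has the following three properties.

**(P1)** *If $|X|\ge2$ and $X$ makes a forbidden set, then $\nu(X)>s\theta m^+$. If $X$ makes no forbidden set, then $Span(X)$ contains no penalty.*

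Indeed, suppose that $X$ makes $F$, and take distinct $p,p'\in X$. Each coordinate of a penalty for $F,p,p'$ lies between those of $p$ and $p'$ or, if it was reset, between those of $p$ and of a member of $X$ making the statement. So all $D$ penalties lie in $Span(X)$. Conversely, a penalty for $F$ is positive in every attribute of $F$, so it can lie in $Span(X)$ only if $X$ makes $F$.

**(P2)** *There are $aK^h$ tolls. If $X$ meets two arms and $u=u(X)>h$, then $Span(X)$ contains at least $aK^h\bigl(1-(1-u/K)^h\bigr)$ of them.*

Indeed, every side of $Span(X)$ contains 0. For a position attribute this holds because $X$ meets two arms. Every other attribute is nonzero in at most $h$ slots. Hence $Span(X)$ contains the tolls of every tuple which includes an occupied slot.

**(P3)** *The closure of $X$ occupies the same slots as $X$.*

Indeed, a statement made by a positive observation in $Span(X)$ must be made by a member of $X$.

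**Removal of ties when $k=2$.** In this case we use the following variant. Discard the tuple attributes and put $\delta=1/(8m^+)$. In the attribute of a statement about arm $i$, add $\delta\iota(p)$ to the value of $p$ if $p$ belongs to arm $i$, and subtract $\delta\iota(p)$ otherwise. Any two positive observations now differ by at least $\delta$ in every attribute. A statement attribute exceeds 1 on the observations making it, and lies in $[-1/8,1/8]$ on the other positive observations.

Take as tolls $aK^h$ points of the open cube of side $\delta$ centered at the origin. For $F,p,p'$, take the midpoint of $p$ and $p'$, reset its coordinates as before, and choose $D$ penalties in the open cube of side $\delta$ centered there. Choose these points from sufficiently fine grids so that no attribute repeats a value on $\Omega$. This requires $O(N)$ bits per coordinate.

Each coordinate of a penalty still lies between the values named in the proof of (P1), and its coordinates in $F$ exceed $1/8$. Thus (P1) holds. A set meeting both arms has, in every attribute, a value at least $\delta$ and a value at most $-\delta$. Its span therefore contains all tolls, which gives (P2). The proof of (P3) is unchanged.

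In either construction, call $X$ *large* if $u(X)>\xi K$. Call a spanned pattern large if the set of positive observations it covers is large.

**Lemma 3.** *(i) If $\varphi$ is satisfiable, then $\mathcal S(\theta)$ contains a large pattern.*

*(ii) If $\mathcal S(s\theta)$ contains a large pattern, then $\varphi$ is satisfiable.*

*(iii) A pattern of $\mathcal S(s\theta)$ which is not large occupies at most $L$ slots. There are $O(2^{N/r})$ such patterns.*

**Proof.** (i) Given a satisfying assignment, take in each slot $(i,j)$ the $W$ observations with symbol $(f_1(i,j),\dots,f_M(i,j))$. These $WK$ observations make no forbidden set. By (P1) and (P2), their span contains at most $aK^h=\theta WK$ negative observations. It occupies all $K$ slots.

For the other two parts, let $X$ be a closed set with $|X|\ge2$ and $\nu(X)\le s\theta|X|$, and put $u=u(X)$. By (P1), $X$ makes no forbidden set. Treating the blocks separately, we obtain an assignment under which all the statements made by $X$ are true. In particular, $X$ uses only one symbol in each occupied slot, and so $|X|\le Wu$.

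(ii) By (3), a large set has at least $g$ occupied slots in each of at least $r$ arms. In particular it has at least two members, so the preceding paragraph applies. Its statements about block $\ell$ determine $f_\ell$. If the resulting assignment violated a clause, the statements made about the blocks of this clause would form a forbidden set. Hence the assignment satisfies $\varphi$.

(iii) Suppose that $X$ meets two arms and $h<u\le\xi K$. Then (P2) and (2) give
$$\nu(X)>aK^h\cdot\frac{su}K=s\theta Wu\ge s\theta|X|,$$
a contradiction. So if $X$ is not large, it occupies at most $h\le L$ slots or lies in one arm.

A set of the first kind is specified by at most $h$ slots, their symbols, and a choice among a constant number of observations. There are $O(q^{hM})$ such sets. For the second kind, assignments induce at most $q^{gM}$ sequences of symbols on an arm, so there are at most $k\,q^{gM}2^{WL}$ sets. Finally, there are $m^+=O(q^M)$ singletons. Since $h\le g$, the total is $O(q^{gM})=O(2^{N/r})$. ■

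**Proof of Theorem 4.** (a) Take $g=h$ and any satisfiable $\varphi$. The initial list contains no large pattern. As long as this remains true, Lemma 3(iii) and (P3) show that each interval formed by $SPIC_{r-1}$ occupies at most $(r-1)L+1\le\xi K$ slots. Thus no large pattern is ever generated, although $\mathcal S(\theta)$ contains one.

(b) Suppose that such an algorithm exists. We may assume $\varepsilon\le1\le\gamma$. Choose $g\ge\max(h,6\gamma/\varepsilon)$. The dataset has
$$n=O(N),\qquad m^+=O(2^{N/(rg)}),\qquad |\Omega^-|=O\bigl(N^w(m^+)^3\bigr).$$
Its length, and the time needed to construct it, are therefore at most $2^{3N/(rg)}N^{O(1)}$.

If $\varphi$ is unsatisfiable, Lemma 3 gives $\beta_s=O(2^{N/r})$. The algorithm then stops, without having output a large pattern, within time
$$\tau=2^{3\gamma N/(rg)}\,2^{(r-\varepsilon)N/r}\,N^{O(1)}\le 2^{(1-\varepsilon/(2r))N}N^{O(1)}.$$
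If $\varphi$ is satisfiable, the algorithm cannot stop without outputting a large pattern. Whether a pattern is large can be read, in time polynomial in $N$, from its upper bounds in the statement attributes.

Running the algorithm for $\tau$ steps thus decides whether $\varphi$ is satisfiable. The constant $\varepsilon/(2r)$ does not depend on $w$, which contradicts SETH.

For $k=2d$, the position attributes form a key of size $d$. For $k=2$, the variant above is tie-free. ■

**Corollary.** *Assume SETH, and fix rational $\theta>0$ and $s\ge1$. On tie-free datasets, $SPPG(\theta,s)$ can be solved with polynomial delay if and only if $s\ge2$. On arbitrary datasets it cannot be solved in polynomial total time.*

**Proof.** Polynomial delay implies total time $\beta_s\|\Omega\|^{O(1)}$, so the first assertion follows from Theorems 3(a) and 4(b) with $k=2$. For the second, apply Theorem 4(b) with $k$ so large that $\lceil k/s\rceil$ exceeds the degree of the supposed polynomial. ■

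## 7 Conclusions

The results fall into two groups.

A. *The reach of consensus for impure patterns*

(i) One untied attribute makes *SPAN* complete at every homogeneity threshold. *SPIC* can be incomplete even on tie-free data.

(ii) On datasets of width at most $k$, with slack $s$, the least order of input consensus which is always complete is $\lceil k/s\rceil$. This statement needs no complexity assumption.

B. *The cost of generation*

(iii) For fixed $\theta>0$ and $1\le s<k$, the number $\lceil k/s\rceil$ is also, under SETH, the least possible exponent of the output size in the worst case.

(iv) With a key of fixed size $d$, exact generation attains the exponent $2d$ in polynomial space. With slack at least the width, polynomial delay and polynomial space are attained together. We do not know whether the optimal exponent can always be attained in polynomial space in the remaining cases.
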